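# Complementary Labels Learning with Hidden Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementary label names a class to which an instance does not belong. Existing guarantees for learning from such labels with augmented classes assume that every labeled instance comes from one of the $K$ known classes. The labels cannot certify this, because "not a cat" is also true of a tiger. We ask how well one can classify when augmented instances are hidden in the complementary labels data itself. Consistency becomes impossible, and we determine exactly how closely the error of the best hypothesis can be approached. As $K$ grows, the optimal approximation factor tends to $2$ for proper learners, to the golden ratio for deterministic classifiers, and to $4/3$ for randomized classifiers. An explicit voting rule attains the last factor without unlabeled data or the mixture proportion, and we prove matching upper and lower bounds on the sample complexity. The results cover multiple complementary labels, and annotators whose behavior on augmented instances is unknown and instance-dependent.

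**Keywords:** Complementary Labels, Augmented Classes, Approximation Factor

## 1. Introduction

Complementary Labels Learning (CLL) [2] reduces annotation cost by asking only for a class that an instance does not belong to. Unbiased risk estimators are available for arbitrary losses [3], and the setting has been extended to biased [4] and multiple [5] complementary labels.

Li et al. [1] introduced CLL with Augmented Classes (CLLAC), where test instances may come from classes outside the annotator's list. Building on [6], they combine complementary labels with unlabeled test data and the mixture proportion to estimate the test risk without bias. Later work treats general losses [7] and partial labels [8]. All of these methods require a labeled sample that contains known classes only.

For complementary labels this requirement is hard to meet. An annotator who picks a wrong class from {cat, dog, horse} can label a tiger truthfully without noticing anything unusual. Removing the tiger requires recognizing the instance, which is the work that complementary labels are meant to save. This leads to our question.

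> *If augmented instances were never screened out of the complementary labels data, how accurately can the known and augmented classes still be recognized?*

The general theories of weak supervision do not answer it. Van Rooyen and Williamson [9] need an annotation process that can be inverted linearly, and ours cannot. Wang, Ning and Roth [10] allow non-invertible processes, but they assume a hypothesis with zero error and obtain a rate of order $n^{-1/2}$. Hidden classes have been handled under ordinary labels by acquiring new features [11], and under partial labels by detecting open-set examples [12]. To our knowledge, the best attainable error has not been determined.

In this paper we find the exact approximation factors for proper, deterministic and randomized classifiers (Theorem 2). We then determine the sample complexity at and near the best factor (Theorems 3 and 4), with a rate of order $1/n$ when some hypothesis has zero error. Finally, we characterize the best factor for every known finite annotation process, assuming neither invertibility nor zero error (Theorem 5).

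Several ideas come from elsewhere. Gaps between proper and improper approximation factors are known in density estimation [13]. The closest work in technique is Blanc [14], on binary learning with adversarial noise. He beats proper and deterministic learners by applying a link function to a weighted vote, and observes that only heavy points obstruct derandomization. Our update is the Prod rule [15] applied to regrets [16], under Blackwell's condition [17]. We also use Chow's rejection loss [18]. The main new tool is the family of surrogate regrets in Lemma 1.

## 2. Preliminaries

This section recalls complementary labels and the existing treatment of augmented classes.

### 2.1 Complementary Labels Learning

Let $\mathcal X=\mathbb R^d$, and let $[K]=\{1,\dots,K\}$ with $K\ge2$ be the known classes. An annotation is a set $S\subset[K]$ of $s$ complementary labels, where $1\le s\le K-1$ is fixed. An instance of class $j$ receives $S\sim P_j$, the uniform distribution on the $s$-subsets that avoid $j$. The usual setting is $s=1$. Put
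$$\kappa=\frac{K-1}{s},\qquad e_j(S)=1-\kappa\,\mathbb 1[j\in S].$$
The unbiased estimators of [3, 5] rest on the identity
$$\mathbb E[e_j(S)\mid x,y]=\mathbb 1[y=j]\qquad(j,y\in[K]).\tag{1}$$

### 2.2 Learning with Augmented Classes

All augmented classes are merged into the label $0$. We write $\mathcal Y=\{0,\dots,K\}$ and set $e_0=0$. The test distribution is $p=\theta p_{kc}+(1-\theta)p_{ac}$, a mixture of known and augmented classes.

A randomized classifier $g$ assigns a probability vector $g(x)$ on $\mathcal Y$ to each instance, and its risk is $R(g)=\mathbb E_p[1-g_y(x)]$. For a deterministic classifier $h$ this is $p(h(x)\ne y)$. When the labeled sample comes from $p_{kc}$, the rewriting in [1, Lemma 1], applied to the 0-1 loss, gives
$$R(h)=\theta+p(h(x)\neq0)-\theta\,\mathbb E_{p_{kc}}\big[\mathbb 1[h(x)\ne0]+e_{h(x)}(S)\big].$$
Thus a screened sample, unlabeled data and $\theta$ suffice to approach the best risk in a hypothesis class.

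## 3. Methodology

We first formalize the unscreened problem, then construct a substitute for the unbiased risk estimator, and then analyze it. Proofs are in the Appendix.

### 3.1 Problem Formalization

The learner observes $n$ independent pairs $(x_t,S_t)$, where $(x_t,y_t)\sim p$ and $y_t$ is hidden. If $y=j\in[K]$, then $S\sim P_j$. If $y=0$, then
$$S\sim\sum_{j=1}^K\lambda_j(x)P_j,\qquad \max_j\lambda_j(x)\le\beta.\tag{2}$$
Here $\lambda(x)$ is an unknown probability vector and $\beta\in[1/K,1/2]$ is known. We write $\rho=1-\beta$.

The main case is $\beta=1/K$. This is the **unbiased annotator**, who chooses uniformly among all true annotations, as in [1]. A larger $\beta$ lets an augmented instance resemble some known classes more than others. For $s=K-1$, the model is ordinary classification with instance-dependent open-set label noise.

For a class $\mathcal H$ of maps $\mathcal X\to\mathcal Y$, let $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. Call a factor $c\ge1$ **attainable** if, for every finite $\mathcal H$ and all $\varepsilon,\delta>0$, some learner with a finite sample size guarantees
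$$R(\text{output})\le c\cdot\mathrm{OPT}+\varepsilon\tag{3}$$
with probability at least $1-\delta$, for every $p$ and $\lambda$. We distinguish three kinds of output:

- *Proper:* a member of $\mathcal H$. This includes minimizing any empirical risk over $\mathcal H$.
- *Deterministic:* any map $\mathcal X\to\mathcal Y$.
- *Randomized:* any randomized classifier.

In each case the learner may use randomness during training.

### 3.2 Surrogate Regret Estimator

By (2), augmented instances are annotated exactly like a mixture of known classes, so the risk has no unbiased estimator. We instead estimate an upper bound on the regret against each hypothesis. Define
$$C=\frac{(1+\sqrt\rho)^2}{2\rho+2\sqrt\rho-1},\qquad \xi=C-1,\qquad G=\rho C-1 .$$

**Inflating the augmented vote.** Let $w$ be a probability vector on $\mathcal Y$, representing a weighted vote of hypotheses. Put $u_j=w_j/(1-w_0)$ for $j\in[K]$, with $u$ uniform if $w_0=1$. We predict with
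$$\sigma=\max\{1-Cw_0,\;G(1-w_0)\},\qquad g_0=1-\sigma,\qquad g_j=\sigma u_j.\tag{4}$$
Unless $w_0$ is large, this multiplies the vote for the augmented class by $C$.

**Rewriting the regret.** For $b\in\mathcal Y$, let
$$U=\sum_{j=1}^Ku_je_j(S),\qquad \Delta_b=1-\sigma U-C(1-e_b(S)).$$
On known classes, $\Delta_b$ is unbiased for the error of $g$ minus $C$ times the error of predicting $b$. We correct it for the augmented class as follows.

*Case I: $1-Cw_0\ge G(1-w_0)$.* Set
$$a_0=\frac{\xi+(1+\beta)\sigma}{\rho},\qquad a=\frac{\xi-w_0a_0}{1-w_0},$$
$$r_0=\Delta_0+a_0(1-U),\qquad r_j=\Delta_j+a(1-U)\quad(j\in[K]).$$

*Case II: $1-Cw_0<G(1-w_0)$.* Set
$$r_0=\frac{1-w_0}{w_0}\big(\xi-(C-\sigma)U\big),\qquad r_j=\Delta_j\quad(j\in[K]).$$

**Lemma 1.** *Let $M=21000$. For all $w$, all $x$ and all $b,y\in\mathcal Y$:*

1. $\sum_{b'}w_{b'}r_{b'}=0$ *for every $S$;*
2. $\mathbb E[r_b\mid x,y]\ge 1-g_y-C\,\mathbb 1[b\ne y]$;
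3. $|r_b|\le12\kappa$ *and* $\mathbb E[r_b^2\mid x,y]\le M\kappa\,(1-g_y+\mathbb 1[b\ne y])$.

**Algorithm 1.** Fix $\eta>0$, and start with $W_1(h)=1$ for all $h\in\mathcal H$. For $t=1,\dots,n$:

1. Let $w_t(x)$ be the distribution of $h(x)$ when $h$ is drawn in proportion to $W_t$. Obtain $g_t(x)$ from it by (4).
2. Set $W_{t+1}(h)=W_t(h)(1+\eta\,r_{h(x_t)})$, where $r$ is computed from $w_t(x_t)$ and $S_t$.

Output $\bar g=\frac1n\sum_tg_t$.

### 3.3 Theoretical Analysis

**Infinite-sample approximation factors.** The first theorem answers our question.

**Theorem 2.** *The smallest attainable factors for proper, deterministic and randomized outputs are*
$$C_{\rm pro}=\frac2\rho,\qquad C_{\rm det}=\frac{1+\sqrt{1+4\rho}}{2\rho},\qquad C_{\rm ran}=C=\frac{(1+\sqrt\rho)^2}{2\rho+2\sqrt\rho-1}.$$
*All three lower bounds hold when the learner knows $\lambda$ and the distribution of $x$. The proper and randomized lower bounds hold when it also knows $\theta$. The proper lower bound extends to mixtures of members of $\mathcal H$.*

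In particular, unlabeled data and the mixture proportion, which give factor $1$ after screening, cannot improve on $C_{\rm ran}$ here.

**Finite-sample error bounds.** We next bound the error of Algorithm 1.

**Theorem 3.** *Let $\mathcal H$ be finite, $\gamma\in(0,1]$ and $\eta=\gamma/(10M\kappa)$. With probability at least $1-\delta$,*
$$R(\bar g)\le(C+\gamma)\,\mathrm{OPT}+\frac{13M\kappa\ln(|\mathcal H|/\delta)}{\gamma n}.$$

For $\gamma\in[0,1/2]$ and $\varepsilon\in(0,1]$, apply the theorem with $\gamma+\varepsilon/2$ in place of $\gamma$. Since $\mathrm{OPT}\le1$, guarantee (3) holds with $c=C+\gamma$ for
$$n=O\!\left(\frac Ks\cdot\frac{\ln(|\mathcal H|/\delta)}{\varepsilon(\gamma+\varepsilon)}\right).\tag{5}$$
This includes the exact factor, $\gamma=0$. For a class of Natarajan dimension $d_N$, a preliminary covering step replaces $\ln|\mathcal H|$ by $O(d_N\ln(nK))$; see Appendix C.

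For large finite classes, (5) is optimal in all parameters simultaneously.

**Theorem 4.** *Let $\gamma\ge0$, $\varepsilon>0$, $\gamma+\varepsilon\le1/100$, $0<\delta\le1/2$ and $N\ge(\gamma+\varepsilon)^{-4}$. There is a class of size $N$ for which every learner satisfying (3) with $c=C+\gamma$ needs*
$$n=\Omega\!\left(\frac Ks\cdot\frac{\ln(N/\delta)}{\varepsilon(\gamma+\varepsilon)}\right),$$
*even if it knows $\lambda$, $\theta$ and the distribution of $x$. The implied constant is absolute.*

**Other annotation processes.** The same approach applies to biased or noisy complementary labels. In general, the best factor for randomized classifiers is determined by a game on a single instance.

**Theorem 5.** *Suppose an instance with label $y$ is annotated from row $y$ of a known finite stochastic matrix $T$. A factor $c\ge1$ is attainable by randomized classifiers if and only if, for every annotation distribution $q$, there is a probability vector $g$ on $\mathcal Y$ such that*
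$$1-\langle g,\pi\rangle\le c\,\big(1-\max_b\pi_b\big)\quad\text{for every label distribution $\pi$ with }\pi T=q.\tag{6}$$

## 4. Numerical Comparison

We report no experiments. The table evaluates Theorem 2 for the unbiased annotator, where $\rho=1-1/K$. The factors do not depend on $s$.

| $K$ | Proper | Deterministic | Randomized |
|---|---|---|---|
| 2 | 4.000 | 2.732 | 2.061 |
| 3 | 3.000 | 2.186 | 1.678 |
| 4 | 2.667 | 2.000 | 1.560 |
| 10 | 2.222 | 1.747 | 1.408 |
| $\to\infty$ | $2$ | $(1+\sqrt5)/2$ | $4/3$ |

To see where $4/3$ comes from, let $K$ be very large and fix one feature vector. Suppose a third of its instances are cats, and the rest are either all tigers or spread evenly over the known classes. The annotations have the same distribution in both cases, but the Bayes errors are $1/3$ and $2/3$. Predicting "augmented" with probability $2/3$ and "cat" otherwise gives errors $4/9$ and $8/9$. Any other probability worsens one of the two ratios.

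## 5. Conclusion

We determined the cost of leaving augmented instances in complementary labels data. The error grows by an explicit constant factor, and risk minimization over the hypothesis class cannot attain the best one. Inflating the augmented vote attains it, with optimal sample complexity for large finite classes.

Algorithm 1 keeps one weight per hypothesis, and we have not optimized its absolute constants. An efficient version for large models remains open, as does the optimal sample size for deterministic classifiers.

## Appendix A. Proof of Lemma 1

**Constants.** Put $z=\sqrt\rho-\beta\in[1/5,1]$. The denominator of $C$ equals $1+2z$, and
$$\xi=\frac{1+\beta}{1+2z}\in[1/3,\,1.1],\qquad G=\rho\xi-\beta=\xi-C\beta=\frac{z^2}{1+2z}\in[1/35,\,1/3].$$
Also $C+\beta=2\xi\sqrt\rho(1+\sqrt\rho)$ and $(1+\beta)C=\xi(1+\sqrt\rho)^2$. Hence
$$(C+\beta)^2=4\rho\xi(1+\beta)C.\tag{7}$$

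In Case I, $\sigma=1-Cw_0\ge0$, so $w_0\le1/C\le3/4$. Maximizing a quadratic and using (7),
$$\rho w_0a_0=(C+\beta)w_0-(1+\beta)Cw_0^2\le\rho\xi .$$
Therefore $0\le a\le\xi/(1-1/C)=C$. We also have $0\le a_0\le5.2$ and
$$(1-w_0)\big(\rho a+1-(1+\beta)\sigma\big)=\rho\xi-\beta\sigma\ge G>0.$$

In Case II, $w_0>(1-G)/(C-G)>0.3$ and $\sigma\le1/3$. We set $a=0$ in this case. In both cases, then, $r_j=\Delta_j+a(1-U)$ and
$$\rho a+1-(1+\beta)\sigma\ge0.\tag{8}$$

**Part 1.** Let
$$B=-\sum_bw_b\Delta_b=\xi-(C-Cw_0-\sigma)U.$$
In Case I, $B=\xi(1-U)$ and $w_0a_0+(1-w_0)a=\xi$. In Case II, expansion gives $r_0=\Delta_0+B/w_0$. In both cases the weighted corrections sum to $B$, as required.

**Part 2.** First let $y\in[K]$. By (1), $U$ has conditional mean $u_y$, and $\Delta_b$ has conditional mean $1-g_y-C\,\mathbb 1[b\ne y]$. It suffices to show that the corrections have nonnegative means. This is clear for $1-U$. The mean of $B$ is affine in $u_y\in[0,1]$, with endpoint values $\xi$ and $\sigma-1+Cw_0$, both of which are nonnegative.

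Now let $y=0$, so that $1-g_y=\sigma$. By (1) and (2), $e_j$ has mean $\lambda_j(x)\ge0$, and the mean of $U$ lies in $[0,\beta]$. For $j\in[K]$, (8) gives
$$\mathbb E r_j\ge1-\sigma\beta-C+\rho a\ge\sigma-C.$$
For $b=0$, Case I gives $\mathbb E r_0\ge-\xi-\sigma\beta+\rho a_0=\sigma$. Case II gives
$$\mathbb E r_0\ge\frac{1-w_0}{w_0}(\xi-C\beta)=\frac{\sigma}{w_0}\ge\sigma.$$

**Part 3.** Write $\|\cdot\|$ for the $L^2$ norm given $(x,y)$. We always have $\Pr(j\in S\mid x,y)\le1/\kappa$. Hence each of $1$, $e_j$ and $U$ has absolute value at most $\kappa$ and norm at most $\sqrt\kappa$. By the bounds above, $r_b$ is a linear combination of $1,U,e_b$ whose coefficients have absolute values summing to at most $12$. Thus $|r_b|\le12\kappa$ and $\|r_b\|^2\le144\kappa$. This settles $b\ne y$.

If $b=y=j\in[K]$, then $e_j=1$ and
$$r_j=(1-\sigma)+(\sigma+a)(1-U),\qquad 1-U=\sum_{i\ne j}u_i\kappa\,\mathbb 1[i\in S].$$
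Here $\|1-U\|\le(1-u_j)\sqrt\kappa$. Both $1-\sigma$ and $1-u_j$ are at most $1-g_j$, so $\|r_j\|\le4.1\sqrt\kappa\,(1-g_j)$.

Finally, let $b=y=0$. In Case I, $\sigma\ge G(1-w_0)\ge1/140$, so $144\kappa\le M\kappa\sigma$. In Case II, $1-w_0=\sigma/G\le35\sigma$, so
$$\|r_0\|^2\le(3.2/0.3)^2(1-w_0)^2\kappa\le M\kappa\sigma.\qquad\square$$

## Appendix B. Proof of Theorem 2

The upper bounds in B.1 and B.3 use Appendix C, which does not depend on this section.

For the lower bounds, fix
$$\lambda=\Big(\beta,\frac{\rho}{K-1},\dots,\frac{\rho}{K-1}\Big),\qquad P_*=\sum_j\lambda_jP_j.$$
This satisfies (2) because $\beta\ge1/K$. For $\nu\in[0,1]$, define two label distributions. Both give label $1$ with probability $1-\nu$. Otherwise, $\pi^{kc}_\nu$ draws a known label from $\lambda$, while $\pi^{ac}_\nu$ gives label $0$. They induce the same annotation distribution
$$Q_\nu=(1-\nu)P_1+\nu P_*,$$
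and their errors are as follows.

| Prediction | $0$ | $1$ | $j\ge2$ |
|---|---|---|---|
| Error under $\pi^{kc}_\nu$ | $1$ | $\rho\nu$ | at least $\rho\nu$ |
| Error under $\pi^{ac}_\nu$ | $1-\nu$ | $\nu$ | $1$ |

The finite domains below are identified with subsets of $\mathcal X$.

### B.1 Randomized classifiers

Attainability follows from (5). For the lower bound, put
$$t=\sqrt\rho,\qquad \omega=\frac1{1+t},\qquad \nu=\frac{1+t}{t(2+t)}\in[2/3,\,0.9].$$
Let $x\in\{0,1\}^N$ have independent Bernoulli$(\omega)$ coordinates, and let $\mathcal H$ consist of the maps $h_i(x)=x_i$. Fix $\tau\in[0,1/2]$. In problem $i$, the label follows $\pi^{kc}_{\nu-\tau}$ if $x_i=1$, and $\pi^{ac}_\nu$ if $x_i=0$. Neither $\theta$ nor the distribution of $x$ depends on $i$. Write $R_i$ for the risk in problem $i$.

We have $R_i(h_i)=L-\omega\rho\tau$, where
$$L=\omega\rho\nu+(1-\omega)(1-\nu)=\frac{2t^2+2t-1}{(1+t)(2+t)}.$$
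Under the mixture $\omega\pi^{kc}_\nu+(1-\omega)\pi^{ac}_\nu$, predictions $0$ and $1$ both have error $(1+t)/(2+t)=CL$. No other prediction does better.

Fix a randomized classifier $g$. Let $f(x)\in[-1,1]$ be the error of $g(x)$ under $\pi^{kc}_\nu$ minus its error under $\pi^{ac}_\nu$, and put $f_i=\mathbb E[(x_i-\omega)f(x)]$. The total variation distance between $\pi^{kc}_{\nu-\tau}$ and $\pi^{kc}_\nu$ is $\rho\tau$. Therefore $R_i(g)\ge CL+f_i-\omega\rho\tau$. Since $\xi\omega\rho\ge1/12$, we obtain
$$R_i(g)-C\,R_i(h_i)\ge\frac{\tau}{12}-|f_i|,\qquad \sum_{i=1}^Nf_i^2\le\frac14.\tag{9}$$
The second inequality is Bessel's inequality for the orthogonal functions $x_i-\omega$.

Now let $c<C$, $\tau=0$ and $\varepsilon=(C-c)L/2$. Satisfying (3) in problem $i$ requires $|f_i|\ge\varepsilon$. By (9), each output does this for at most $1/(4\varepsilon^2)$ indices. The data have the same distribution in all problems, so in some problem the success probability is at most $1/(4\varepsilon^2N)$. This tends to zero as $N$ grows.

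### B.2 Proper learners

Define the rejection loss
$$\ell_\alpha(0,S)=\alpha,\qquad \ell_\alpha(j,S)=1-e_j(S)\quad(j\in[K]).$$
Take $\alpha=\rho/2$. For $b\ne y$, the conditional mean of $\ell_\alpha(b,S)-\ell_\alpha(y,S)$ is $1$, $\rho/2$ or $1-\lambda_b(x)-\rho/2$. Each of these lies in $[\rho/2,1]$. Thus
$$\tfrac\rho2R(h)\le\mathbb E\,\ell_\alpha(h(x),S)-\mathbb E\,\ell_\alpha(y,S)\le R(h).$$
The subtracted term does not depend on $h$. By Hoeffding's inequality and a union bound, empirical minimization of $\ell_\alpha$ attains $2/\rho$.

For the lower bound, let $x$ be uniform on $[N]$ and let $h_i(x)=\mathbb 1[x=i]$. Problem $i$ uses $\pi^{kc}_1$ at $x=i$ and $\pi^{ac}_1$ elsewhere. All problems have the same data distribution and $\theta=1/N$. Moreover, $R_i(h_i)=\rho/N$, while $R_i(h_k)=2/N$ for $k\ne i$.

Given $c<2/\rho$, choose $\zeta>0$ with $2(1-\zeta)>c\rho$. For sufficiently small $\varepsilon$, depending on $N$, a mixture satisfies (3) in problem $i$ only if it gives $h_i$ weight at least $\zeta$. A mixture can do this for at most $1/\zeta$ indices. Hence some problem has success probability at most $1/(\zeta N)$.

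### B.3 Deterministic classifiers

Write $D=C_{\rm det}$, so that $\rho D^2=D+1$ and $D>1/\rho$. We also have $C<D$, since $\rho C^2-C-1=CG-1<0$.

**Lower bound.** Use a single instance, the constant hypotheses $0$ and $1$, and $\nu=1/(\rho D)=D/(D+1)$. Under $\pi^{kc}_\nu$, predicting $0$ has error $1=D\cdot\mathrm{OPT}$. Under $\pi^{ac}_\nu$, every other prediction has error at least $\nu=D\cdot\mathrm{OPT}$. The two data distributions coincide. So in one of the two problems, the output has error at least $D\cdot\mathrm{OPT}>0$ with probability at least $1/2$.

**A bound at one instance.** Let $\pi$ be the label distribution at $x$. Put $L(b)=1-\pi_b$ and $\tilde L(b)=\mathbb E[\ell_{1/D}(b,S)\mid x]$. For $j\in[K]$, we have $\tilde L(j)=L(j)-\pi_0\lambda_j(x)$ and $\pi_0\le L(j)$. Hence $\rho L(j)\le\tilde L(j)\le L(j)$. We claim that, for $\tau\ge0$,
$$\tilde L(b)\le\tilde L(b')+\tau\quad\Longrightarrow\quad L(b)\le DL(b')+D^2\tau.\tag{10}$$
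This is trivial if $b=b'$. There are three other cases.

- If $b,b'\in[K]$, then $L(b)\le(L(b')+\tau)/\rho\le D(L(b')+\tau)$.
- If $b=0$, then $1/D\le L(b')+\tau$, so $L(0)\le1\le D(L(b')+\tau)$.
- If $b'=0$, then $L(b)\le(1/D+\tau)/\rho$ and $L(0)\ge1-L(b)$. Thus $L(b)-DL(0)\le(1+D)L(b)-D\le D^2\tau$.

**The learner.** Fix an optimal $h^*\in\mathcal H$ for the analysis. Draw a first sample of size $m$, and let $V$ be its set of instances. Draw a second sample of size $n$. Write $R(\cdot;E)$ for the contribution of $x\in E$ to the risk.

At $x\in V$, let $\hat h(x)$ minimize
$$\Lambda(x,b)=\frac1n\sum_{t}\mathbb 1[x_t=x]\,\ell_{1/D}(b,S_t),$$
computed on the second sample. Conditionally on $V$, (10) gives
$$R(\hat h;V)\le D\,R(h^*;V)+2D^2\sum_{x\in V}\max_b|\Lambda(x,b)-\mathbb E\Lambda(x,b)|.$$
We have $\sum_b\ell_{1/D}(b,S)^2\le s\kappa^2+1\le K\kappa$. By Cauchy–Schwarz, the last sum therefore has expectation at most $\sqrt{mK\kappa/n}$.

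Outside $V$, run Algorithm 1 on the second sample with $\gamma=\min\{1,D-C\}$, skipping the updates with $x_t\in V$. By Appendix C, with probability at least $1-\delta/3$,
$$R(\bar g;V^c)\le D\,R(h^*;V^c)+\frac{13M\kappa\ln(3|\mathcal H|/\delta)}{\gamma n}.$$

It remains to round $\bar g$. In lexicographic order, $V^c$ consists of at most $m+1$ open intervals $I$. Draw one independent uniform variable for each interval. For $x\in I$, let $\hat h(x)$ be the corresponding quantile of $\bar g(x)$. Given both samples, $R(\hat h;V^c)$ has mean $R(\bar g;V^c)$ and variance at most $\sum_Ip(x\in I)^2$.

The expectation of this sum is the probability that two fresh instances fall in the same interval. On that event they are adjacent when sorted together with the first sample, with ties broken at random. By exchangeability, this probability is at most $2/(m+2)$.

Choose $m$ large and then $n$ large. Markov's and Chebyshev's inequalities give (3) with $c=D$, uniformly over $p$ and $\lambda$. $\square$

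## Appendix C. Proof of Theorem 3

Fix $h\in\mathcal H$, and let $Z_t$ be its surrogate regret $r_{h(x_t)}$ in round $t$. Write $\mathbb E_t$ for expectation given the earlier examples.

By Lemma 1, $|\eta r_b|\le1/2$, so all weights stay positive. By Part 1 of the lemma, their sum stays equal to $|\mathcal H|$. Hence $\prod_t(1+\eta Z_t)\le|\mathcal H|$.

For $v\ge-1/2$ we have $(1+v)^{-1}\le1-v+2v^2$. It follows that
$$\mathbb E_t(1+\eta Z_t)^{-1}\le\exp(-\eta\,\mathbb E_tZ_t+2\eta^2\,\mathbb E_tZ_t^2).$$
Thus the product
$$\prod_{t=1}^n\frac{\exp(\eta\,\mathbb E_tZ_t-2\eta^2\,\mathbb E_tZ_t^2)}{1+\eta Z_t}$$
has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E_tZ_t\le2\eta\sum_t\mathbb E_tZ_t^2+\frac{\ln(|\mathcal H|/\delta)}{\eta}.\tag{11}$$

Lemma 1 gives $\mathbb E_tZ_t\ge R(g_t)-CR(h)$ and $\mathbb E_tZ_t^2\le M\kappa(R(g_t)+R(h))$. Since $R$ is affine and $2\eta M\kappa=\gamma/5$,
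$$(1-\gamma/5)R(\bar g)\le(C+\gamma/5)R(h)+\frac{10M\kappa\ln(|\mathcal H|/\delta)}{\gamma n}.$$
Because $C\le2.1$ and $\gamma\le1$, we have $(C+\gamma/5)/(1-\gamma/5)\le C+\gamma$. Taking $h$ optimal proves the theorem.

If updates are skipped on a fixed set $V$, replace $Z_t$ by $Z_t\mathbb 1[x_t\notin V]$. The same argument then bounds $R(\bar g;V^c)$ in terms of $R(h;V^c)$, as used in B.3. $\square$

**Infinite classes.** Assume the usual measurability conditions and $d_N\ge1$. We use the covering reduction of [19]. Draw $n$ additional examples, and keep one hypothesis for each labeling of their instances. Natarajan's lemma [20] bounds the number of labelings of $n$ points by $(n(K+1)^2)^{d_N}$.

Fix $h^*$ with risk at most $\mathrm{OPT}+1/n$. The $\varepsilon$-net bound [21] states that, for a family of sets with growth function $\Pi$, with probability at least $1-\delta$ every member missed by the sample has mass $O(\ln(2\Pi(2n)/\delta)/n)$. Apply it to the sets $\{x:h(x)\ne h^*(x)\}$. Some retained hypothesis then has risk at most
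$$\mathrm{OPT}+O\big((d_N\ln(nK)+\ln(1/\delta))/n\big),$$
and Theorem 3 applies to the retained class.

## Appendix D. Proof of Theorem 4

Put $\alpha=\gamma+\varepsilon$, $\tau=48\alpha$ and $\mu=\varepsilon/\alpha$. Give the construction of B.1 total mass $\mu$. Place the remaining mass on one extra instance with label $1$, where every $h_i$ predicts $1$. By (9),
$$R_i(g)-(C+\gamma)R_i(h_i)\ge\mu\,(4\alpha-|f_i|-\gamma).$$
Since $\varepsilon=\mu\alpha$, success in problem $i$ requires $|f_i|\ge2\alpha$. Each output satisfies this for at most $1/(16\alpha^2)\le\sqrt N/16$ indices.

Draw $i$ uniformly, and let $\mathbb P$ be the joint law of $i$, the sample and the output. Let $\mathbb Q$ be the corresponding law when the same learner receives data generated with $\tau=0$. Under $\mathbb Q$, the output is independent of $i$. The event $\{|f_i|\ge2\alpha\}$ therefore has probability $p_1\ge1-\delta$ under $\mathbb P$, and probability $p_0\le1/(16\sqrt N)$ under $\mathbb Q$. By data processing,
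$$\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathrm{KL}(\mathbb Q\|\mathbb P)\ge(p_1-p_0)\ln\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac7{32}\ln\frac N\delta.\tag{12}$$

For $j\ne1$ we have $\|P_1-P_j\|_1=2/\kappa$, so $\|P_1-P_*\|_1\le2/\kappa$. Both $\nu$ and $\nu-\tau$ lie in $[0.1,0.9]$. Hence $Q_\nu$ and $Q_{\nu-\tau}$ are pointwise at least $0.1\,|P_1-P_*|$. Bounding KL by $\chi^2$, their divergence in either direction is at most
$$10\tau^2\|P_1-P_*\|_1\le20\tau^2/\kappa.$$
The left side of (12) is thus at most $40n\mu\tau^2/\kappa=40\cdot48^2\,n\varepsilon\alpha/\kappa$. Rearranging and using $\kappa\ge K/(2s)$ proves the theorem. $\square$

## Appendix E. Proof of Theorem 5

**Necessity.** Use a single instance and all constant hypotheses. The mean output of a learner depends only on $q$. If the learner satisfies (3), this mean satisfies (6) up to an additive $\varepsilon+\delta$. Let $\varepsilon,\delta\to0$ and take a limit point.

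**Sufficiency.** Fix a vote $w$, and put $F_b(g,y)=1-g_y-c\,\mathbb 1[b\ne y]$. Restrict $b$ to the support of $w$. Minimize
$$\sum_bw_bm_b,\qquad m_b=\max_y\big[F_b(g,y)-(Tr_b)_y\big],$$
over probability vectors $g$ and real vectors $r_b$, indexed by annotations, subject to $\sum_bw_br_b=0$. By linear programming duality, the value is
$$\max_{(\pi^b)}\ \inf_{g,r}\ \sum_bw_b\big[1-\langle g,\pi^b\rangle-c(1-\pi^b_b)-\langle\pi^bT,r_b\rangle\big],$$
where each $\pi^b$ is a label distribution. The infimum is $-\infty$ unless all the vectors $\pi^bT$ coincide. When they coincide, it is finite and, by (6), nonpositive. So the minimum is attained and has some value $\bar m\le0$.

At a minimizer, add the constant $m_b-\bar m$ to $r_b$. Set $r_b=1$ when $w_b=0$. The resulting pair $(g,r)$ satisfies Parts 1 and 2 of Lemma 1, with $c$ in place of $C$.

For all $w'$ in a neighborhood of $w$, the same pair satisfies $\sum_bw'_br_b<\varepsilon/3$ in every coordinate. Finitely many such neighborhoods cover the simplex. This gives a measurable choice of $(g,r)$ for every vote, with all $|r_b|$ bounded by some $M'$.

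Run Algorithm 1 with this choice and $\eta\le1/(2M')$. The total weight is now at most $|\mathcal H|e^{\eta\varepsilon n/3}$. The proof of (11) gives, with probability at least $1-\delta$,
$$R(\bar g)\le c\cdot\mathrm{OPT}+\frac\varepsilon3+2\eta M'^2+\frac{\ln(|\mathcal H|/\delta)}{\eta n}.$$
Taking $\eta$ small and then $n$ large yields (3). $\square$

## References

[1] Z. Li, J. Zhang, M. Xu, X. Xu, D. Zhang. Complementary labels learning with augmented classes. arXiv:2211.10701, 2022.

[2] T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. NeurIPS, 2017.

[3] T. Ishida, G. Niu, A. Menon, M. Sugiyama. Complementary-label learning for arbitrary losses and models. ICML, 2019.

[4] X. Yu, T. Liu, M. Gong, D. Tao. Learning with biased complementary labels. ECCV, 2018.

[5] L. Feng, T. Kaneko, B. Han, G. Niu, B. An, M. Sugiyama. Learning with multiple complementary labels. ICML, 2020.

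[6] Y.-J. Zhang, P. Zhao, L. Ma, Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. NeurIPS, 2020.

[7] S. Shu et al. A generalized unbiased risk estimator for learning with augmented classes. arXiv:2306.06894, 2023.

[8] J. Hu, S. Shu, B. Li, T. Xiang, Z. He. An unbiased risk estimator for partial label learning with augmented classes. arXiv:2409.19600, 2024.

[9] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. JMLR, 2018.

[10] K. Wang, Q. Ning, D. Roth. Learnability with indirect supervision signals. NeurIPS, 2020.

[11] P. Zhao, J.-W. Shan, Y.-J. Zhang, Z.-H. Zhou. Exploratory machine learning with unknown unknowns. arXiv:2002.01605.

[12] S. He, L. Feng, G. Yang. Partial-label learning with mixed closed-set and open-set out-of-candidate examples. arXiv:2307.00553, 2023.

[13] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

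[14] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[15] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[16] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics, 1956.

[18] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Transactions on Information Theory, 1970.

[19] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[20] B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM, 1989.
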